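# Sublinear Token Complexity of Cross-Entropy Estimation between Softmax Transformer Language Models: A Sharp Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo estimate of the cross-entropy (CE) between two language models at horizon $L$ begins by generating $L$ tokens. We show that Transformers allow a cheaper route. We consider decoder-only Transformers of any depth with full softmax attention, bounded attention scores, Lipschitz blocks and arbitrary bounded positional encodings, sampled at positive temperature without truncation. Given access to their layers, the per-token CE can be estimated to accuracy $\epsilon$ by processing $O(L^{\alpha}/\epsilon^2)$ tokens, where $\alpha<1$.

The exponent is governed by a number $\kappa$ that solves an explicit equation in the norms and the temperature of the target model. If $\kappa>0$, then $\alpha=2\kappa/(2\kappa+1)$. At high temperature $\kappa$ is negative, and the cost is bounded independently of $L$.

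The exponent is optimal in the worst case over prompts, or over positional encodings. For every depth and every $\kappa>0$, we give a Transformer on which any estimator with small constant error must read $\Omega(L^\alpha)$ positions. On worst-case prompts, the cost can be linear in $L$ if the test model is a GRU or if the target uses nucleus sampling.

## 1 Introduction

Cross-entropy is the standard measure of how well one language model predicts another. For deterministic and unambiguous probabilistic automata it can be computed without sampling (Carrasco, 1997; Cortes et al., 2006). For neural models it is estimated from generated text, and generation dominates the cost.

Anonymous (n.d.) asked how many tokens such an estimate requires. That work gives a norm-dependent bound for LSTM/GRU test models and a variance-dependent bound for all smooth ones. The bounds count calls to an oracle that returns a random prefix, and at horizon $L$ one call generates about $L/2$ tokens. The work leaves open a norm-dependent theory for Transformers and the case of nucleus sampling. It also reports that models which terminate very late were too expensive to sample.

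Other estimators likewise generate complete sequences. Amini et al. (2025) reduce the variance per sequence by summing over each next token. Price et al. (2026) prove that estimating total variation distance from black-box logits takes $\Theta(L/\epsilon^2)$ queries. Work on cache compression concerns the cost of each decoding step, and every step is still performed (Zandieh et al., 2024; Haris and Onak, 2025).

We study two quantities for a target model $P$ and a test model $Q$.

1. For infinite stochastic languages (ISLs), which have no end-of-sequence token:
$$CE_L(P,Q)=\frac1L\,\mathbb E_{w\sim P^{(L)}}\log\frac1{Q^{(L)}(w)},$$
where $P^{(L)}$ is the law of the first $L$ generated tokens.

2. For finite stochastic languages (FSLs), which have one:
$$CE(P,Q)=\mathbb E_{w\sim P}\log\frac1{Q(w)}.$$

**Question:** *Can the CE between two Transformers be estimated with fewer tokens than a single sample contains? If so, what is the optimal dependence on the length?*

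For the class described in the abstract, the answer is yes. The optimal worst-case dependence is $L^{2\kappa/(2\kappa+1)}$ when the exponent $\kappa$ of Definition 2 is positive. Section 3 gives the upper bounds and Section 4 the lower bounds.

The exponent comes from a balance between two effects. Near position $m$, sampling perturbs the attention averages by about $m^{-1/2}$. Feedback through later tokens multiplies this perturbation by at most a constant times $(L/m)^\kappa$. The loss of the whole sequence is therefore almost determined once $m\gg L^{2\kappa/(2\kappa+1)}$. Our estimator generates this initial segment in full. Afterwards it generates only short, increasingly rare stretches of text, and gives them large weights in the cache.

Several ingredients are known. Hahn (2020) showed that one earlier token has influence $O(1/t)$ on a soft-attention output at position $t$. Castin et al. (2024) study attention as a Lipschitz map of measures. Blumer et al. (2026) show that generation by a simplified Transformer tracks a differential equation, which has a unique limit above a temperature threshold. This places generation within the theory of urns and stochastic approximation (Benaïm, 1999; Pemantle, 2007). We also use regeneration by splitting (Athreya and Ney, 1978; Nummelin, 1978), inverse-probability weights (Horvitz and Thompson, 1952), coupling with a mean-field process (Sznitman, 1991) and multilevel Monte Carlo (Giles, 2008). The contribution here is the estimator that skips positions, together with its optimal exponent.

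## 2 Background

Let $\Sigma$ be a finite alphabet and $[t]=\{1,\dots,t\}$. We write $\mathrm{TV}$ for total variation distance, $\delta_z$ for a point mass, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### 2.1 Averaging Transformers

We isolate the properties of attention that the proofs use. Let $\mathcal H_0,\dots,\mathcal H_D$ be subsets of normed spaces, each contained in the ball of radius $B$. A *cache* for layer $\ell$ at position $t$ is a finitely supported probability measure on $[t]\times\mathcal H_{\ell-1}$.

**Definition 1.** *An averaging Transformer of depth $D$ has embeddings $e_t:\Sigma\to\mathcal H_0$, layers $\Phi_t^\ell$ with values in $\mathcal H_\ell$, an output matrix $W$ and a temperature $T>0$. On tokens $x_1,x_2,\dots$ it computes*
$$h_t^0=e_t(x_t),\qquad h_t^\ell=\Phi_t^\ell\Big(h_t^{\ell-1},\ \frac1t\sum_{s\le t}\delta_{(s,h_s^{\ell-1})}\Big),$$
*and draws $x_{t+1}$ from $\pi_t(h_t^D)=\mathrm{softmax}(Wh_t^D/T)$. There are positive constants $c,a_\ell,b_\ell$ such that, for every $t$:*

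1. *$\|e_t(\sigma)-e_t(\sigma')\|\le c$ for all tokens $\sigma,\sigma'$.*

2. *For every probability vector $\omega$ on $[t]$,*
$$\Big\|\Phi_t^\ell\Big(h,\sum_s\omega_s\delta_{(s,z_s)}\Big)-\Phi_t^\ell\Big(h',\sum_s\omega_s\delta_{(s,z'_s)}\Big)\Big\|\le a_\ell\|h-h'\|+b_\ell\sum_s\omega_s\|z_s-z_s'\|.\tag{1}$$

3. *There is a function $g_t^\ell(h,s,z)$ with values in a Euclidean ball of radius $B$ such that, for all caches $\nu,\nu'$,*
$$\|\Phi_t^\ell(h,\nu)-\Phi_t^\ell(h,\nu')\|\le\Big\|\int g_t^\ell(h,\cdot)\,d(\nu-\nu')\Big\|_2.\tag{2}$$

The dependence of the maps on positions is otherwise arbitrary. We call this dependence the *positional encoding*.

**Proposition 1.** *A decoder-only Transformer with full multi-head softmax attention is an averaging Transformer if its position-wise maps are Lipschitz on bounded sets, and positions enter through bounded additive vectors, rotations of queries and keys, or bounded score biases.*

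This covers ReLU, GELU and gated blocks, and layer normalization with a positive stabilizer. Appendix A.1 gives the proof and expresses $a_\ell,b_\ell$ in terms of norms.

Let $\|W\|>0$ bound the dual norms of the rows of $W$, and set
$$\beta=\frac{\|W\|}{2T},\qquad r=e^{-2B\|W\|/T}.$$
With $\xi_t$ the uniform distribution on $\Sigma$, we have (Appendix A.1)
$$\mathrm{TV}(\pi_t(h),\pi_t(h'))\le\beta\|h-h'\|,\qquad \pi_t(h)\ge r\,\xi_t.\tag{3}$$
The second inequality is the smoothness property used by Anonymous (n.d.).

### 2.2 The amplification exponent

Given one cache per layer, collectively denoted $\nu$, let $H_t^\ell(\sigma;\nu)$ be the output of layer $\ell$ at position $t$ on the token $\sigma$. Let $\lambda<1$ be an upper bound on
$$\mathrm{TV}\big(\pi_t(H_t^D(\sigma;\nu)),\ \pi_t(H_t^D(\sigma';\nu))\big)$$
over all $t,\nu,\sigma,\sigma'$. It measures the influence of the current token when the caches are held fixed. By (3), one can always take $\lambda=1-r$.

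**Definition 2.** *The gain polynomial of the model is*
$$G(z)=\frac{\beta c}{1-\lambda}\Big[\prod_{\ell=1}^D(a_\ell+b_\ell z)-\prod_{\ell=1}^Da_\ell\Big].$$
*Its amplification exponent is the unique $\kappa>-1$ with $G\big(1/(1+\kappa)\big)=1$. For $\kappa>0$, set*
$$\alpha=\frac{2\kappa}{2\kappa+1}.$$

The exponent is always finite. It is negative exactly when $G(1)<1$, which holds at all sufficiently high temperatures. For one layer,
$$1+\kappa=\frac{c\,b_1\|W\|}{2T(1-\lambda)}.$$
The proofs use $\beta$ only as an upper bound in (3), so $\kappa$ may be replaced by any larger number.

### 2.3 Prompts and cost

The first token $x_1$ is fixed. More generally, we allow a prompt of any known length. If $x_{t+1}$ belongs to the prompt, we take both $\pi_t$ and $\xi_t$ to be the point mass at that token. The inequalities (3) and the bound $\lambda$ remain valid.

Let $P$ and $Q$ be averaging Transformers reading the same tokens, generated by $P$. Define
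$$f_t=\sum_{\sigma}P(\sigma\mid x_{1:t})\log\frac1{Q(\sigma\mid x_{1:t})},\qquad Y=\frac1L\sum_{t=1}^Lf_t,$$
with $f_t=0$ when $x_{t+1}$ belongs to the prompt. Without a prompt, the chain rule gives $CE_L(P,Q)=\mathbb EY$. With a prompt, we take this as the definition.

A *token step* passes one token, at a chosen position, through both models. It attends to vectors stored by earlier steps, which may carry weights. In softmax attention, giving an entry weight $w$ means adding $\log w$ to its score. Prompt tokens cost a step whenever they are processed.

Throughout, $\kappa$ is the exponent of the target $P$. Constants $C$ and those in $O(\cdot)$ may depend on $|\Sigma|$ and on the above parameters of both models. They do not depend on the horizon, the accuracy, the prompt or the positional encodings.

## 3 Sublinear bounds for CE estimation

We first define a run of the model that skips most positions. We then apply it to ISLs and to FSLs.

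### 3.1 The thinned run

Assume $\kappa\ne0$. For a scale $m>0$, put $M=\lceil m\rceil$ and
$$\theta=\tfrac12\max\{\kappa,-\tfrac12\},\qquad \rho_t=(m/t)^{1+2\theta}\quad(t>M).$$

By (3), each token can be drawn in two stages. With probability $r$, position $t+1$ is a *restart*, and its token is drawn from $\xi_t$ regardless of the past. Otherwise the token is drawn from the residual law $(\pi_t(h_t^D)-r\xi_t)/(1-r)$.

**Definition 3.** *The thinned run at scale $m$ is the following procedure.*

- *Generate $x_1,\dots,x_M$ in the ordinary way.*
- *Declare each later position a restart independently with probability $r$. The restarts cut the positions into consecutive cycles.*
- *Keep the initial cycle with weight $1$. Keep a cycle that begins at $s>M$ with probability $\rho_s$, using an independent coin, and give it weight $1/\rho_s$. All other cycles have weight $0$. Let $w_t$ be the weight of the cycle containing $t$.*
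- *Process the kept cycles in order. At position $t$, give the entry at $s\le t$ the weight $w_s^{(t)}$, equal to $w_s$ if $s$ lies in an earlier cycle and to $1$ otherwise. Normalize these weights to obtain the caches.*
- *Output $\widehat Y=\frac1L\sum_{t\le L}w_tf_t$, where $f_t$ is computed from the hidden vectors of this run.*

Discarded cycles are never computed. They have no weight in later caches, and the next cycle starts without reference to their last token. If all cycles are kept with weight $1$, the procedure is ordinary generation and outputs $Y$. The same is true if $M\ge L$.

A cycle that begins at a restart has mean length $1/r$. The expected number of token steps is therefore at most
$$M+\frac1r+\sum_{M<t\le L}\rho_t.\tag{4}$$

An *observable* is a sequence of real functions $F_t$ of the two models' last-layer vectors at position $t$, bounded and Lipschitz uniformly in $t$. The losses $f_t$ form an observable. The following lemma is the core of the analysis.

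**Lemma 1.** *Suppose that $x_1,\dots,x_M$ are fixed, or more generally are independent with prescribed laws. For every observable $F$ there are deterministic numbers $\bar F_s$ such that, for all $t>M$,*
$$\Big\|\frac1t\sum_{s\le t}(w_sF_s-\bar F_s)\Big\|_{L^2}\le C\eta_t,\qquad \eta_t=m^{-1/2}(t/m)^{\max\{\kappa,\theta\}}.$$
*This holds with the same $\bar F_s$ for the thinned run and for the ordinary run. It also holds with $w_s^{(t)}$ in place of $w_s$. The constant may depend on the bounds for $F$, but not on $m$ or the prescribed laws.*

The proof is in Appendix A.2. For the ordinary run, the lemma says how early the loss of a generation is decided.

**Corollary 1.** *If $\kappa>0$, then for every $M\le L$ and every prefix,*
$$\mathrm{Var}(Y\mid x_{1:M})\le C\,L^{2\kappa}/M^{2\kappa+1}.$$

### 3.2 Infinite stochastic languages

We say that a procedure *simulates the loss to accuracy $\epsilon$* if its output can be coupled with $Y$ so that their $L^2$ distance is at most $\epsilon$. Our main result follows.

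**Theorem 1.** *Let $P$ and $Q$ be averaging Transformers, with any prompt, and let $\epsilon,\delta\in(0,\frac12)$.*

1. *If $\kappa>0$, the loss can be simulated to accuracy $\epsilon$ with*
$$O\Big(\min\big\{L,\ (L^\kappa/\epsilon)^{2/(2\kappa+1)}\big\}\Big)$$
*expected token steps. Moreover, $CE_L(P,Q)$ can be estimated within $\epsilon$, with probability at least $1-\delta$, using*
$$O\Big(\frac{L^{2\kappa/(2\kappa+1)}}{\epsilon^2}\log\frac1\delta\Big)$$
*expected token steps.*

2. *If $\kappa<0$, the same two tasks take $O(\epsilon^{-2})$ and $O\big(\epsilon^{-2}\log^2\frac1\epsilon\,\log\frac1\delta\big)$ expected token steps, for every $L$.*

The proof is in Appendix A.3. If $\kappa=0$, part 1 applies with any positive number in place of $\kappa$. So for every pair of averaging Transformers, estimating the CE to fixed accuracy is polynomially cheaper than generating one sequence. The test model affects only the constant.

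### 3.3 Finite stochastic languages

To describe models that terminate late, we add to both $P$ and $Q$ an end-of-sequence token with logit
$$\langle W_{\mathrm{eos}},h_t^D\rangle/T-\log N,\qquad N\ge1.$$
Each model has its own row $W_{\mathrm{eos}}$, of norm at most its $\|W\|$. We use no prompt here. Generated sequences then have expected length $\Theta(N)$.

**Theorem 2.** *In this setting, let $\kappa>0$ be the exponent of $P$ without its end-of-sequence token. For $\epsilon,\delta\in(0,\frac12)$, the quantity $CE(P,Q)/N$ can be estimated within $\epsilon$, with probability at least $1-\delta$, using*
$$O\Big(\frac{N^{\alpha}}{\epsilon^2}\log^4\frac1\epsilon\,\log\frac1\delta\Big)$$
*expected token steps. The constant does not depend on $N$.*

The proof is in Appendix A.4. The estimator does not use the prefixial sampling oracle of Anonymous (n.d.), and it does not wait for a sequence to end.

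## 4 Lower bounds for CE estimation

The lower bounds allow unlimited computation and full knowledge of the weights. They charge only for reading the input, which is either the prompt or the positional encoding, one position at a time. A token step reads $O(1)$ such positions, so the bounds also apply to token steps.

**Theorem 3.** *Fix a depth $D$ and positive constants $a_\ell,b_\ell,c,\beta$. Take $\lambda=0$, and suppose that Definition 2 gives $\kappa>0$. There are an averaging Transformer $P$ on two tokens with these constants and no positional encoding, an i.i.d. test model $Q$, and constants $\epsilon_0,L_0>0$ with the following property.*

*For $L\ge L_0$ and $\epsilon\le\epsilon_0$, any algorithm that estimates $CE_L(P,Q)$ within $\epsilon$ with probability $2/3$ for every prompt must, on some prompt, read*
$$\Omega\Big(\min\big\{L,\ (L^\kappa/\epsilon)^{2/(2\kappa+1)}\big\}\Big)$$
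*positions in expectation. The same bound holds for simulating the loss to accuracy $\epsilon$. Both bounds also hold without a prompt, if the positional encodings are the input instead.*

The proof is in Appendix A.5. Thus the simulation bound in part 1 of Theorem 1 is optimal in both $L$ and $\epsilon$. The CE bound is optimal in $L$ for each small fixed $\epsilon$.

• **An example.** On the tokens $\pm1$, one layer of uniform attention gives a model with
$$\mathbb E[x_{t+1}\mid x_{1:t}]=\tanh\Big(\frac{x_1+\dots+x_t}{tT}\Big).$$
This is the case $D=1$ of the construction, and $\kappa=1/T-1$. At small fixed accuracy, the worst-case cost over prompts is bounded for $T>1$. For $T<1$ it is
$$\Theta\big(L^{(2-2T)/(2-T)}\big).$$
As the temperature falls, this single model passes through every exponent in $(0,1)$.

The savings depend on both the architecture and the decoding rule.

**Proposition 2.** *In each of the following cases, estimating $CE_L(P,Q)$ to a sufficiently small constant accuracy requires $\Omega(L)$ reads on some prompt.*

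1. *$P$ is a suitable i.i.d. model and $Q$ is a suitable GRU with one hidden unit.*
2. *$P$ is a suitable one-layer averaging Transformer decoded by nucleus sampling (Holtzman et al., 2020) at a given threshold $\tau\in(\frac12,1)$, and $Q$ is a suitable i.i.d. model with full support.*

The proof is in Appendix A.6.

## Conclusion

For Transformers with full, bounded softmax attention and Lipschitz blocks, the cross-entropy at horizon $L$ can be estimated without generating a sequence of length $L$. One exponent, computed from the norms and temperature of the target, controls the cost. When it is negative, the cost is bounded in $L$. When it is positive, the worst-case cost at small fixed accuracy is of order $L^{2\kappa/(2\kappa+1)}$.

## Limitations

**a. On the size of the exponent.** Our bounds on $\kappa$ can be exponential in the depth, the range of the attention scores and $1/T$. For trained models they may give $\alpha$ very close to $1$. The results are about scaling in $L$, and we claim no practical speed-up.

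**b. On the class of models.** The upper bounds require access to the layers, and attention over the whole prefix. They do not cover sliding windows shorter than $L$, or scores that grow with the length.

**c. On the lower bounds.** Theorem 3 concerns the worst case over models with given constants, with $\lambda=0$, and over an input that must be read. A particular model with a structured positional encoding and no prompt may be easier. For CE estimation, a gap in the accuracy remains between $\epsilon^{-2}$ and $\epsilon^{-2/(2\kappa+1)}$.

## References

A. Amini, T. Vieira, and R. Cotterell. 2025. Better estimation of the Kullback–Leibler divergence between language models. In *NeurIPS*.

Anonymous. n.d. Non-asymptotic convergence bounds for cross-entropy estimation between neural auto-regressive language models: Theoretical analysis. ACL submission.

K. B. Athreya and P. Ney. 1978. A new approach to the limit theory of recurrent Markov chains. *Transactions of the AMS*, 245.

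M. Benaïm. 1999. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*.

K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian, and A. Tomkins. 2026. Asymptotic behavior of Transformers. arXiv:2610.19358.

R. Carrasco. 1997. Accurate computation of the relative entropy between stochastic regular grammars. *RAIRO Informatique Théorique et Applications*, 31.

V. Castin, P. Ablin, and G. Peyré. 2024. How smooth is attention? In *ICML*.

C. Cortes, M. Mohri, A. Rastogi, and M. Riley. 2006. Efficient computation of the relative entropy of probabilistic automata. In *LATIN*.

M. B. Giles. 2008. Multilevel Monte Carlo path simulation. *Operations Research*, 56.

M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8.

T. Haris and K. Onak. 2025. Compression barriers for autoregressive Transformers. arXiv:2502.15955.

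A. Holtzman, J. Buys, L. Du, M. Forbes, and Y. Choi. 2020. The curious case of neural text degeneration. In *ICLR*.

D. G. Horvitz and D. J. Thompson. 1952. A generalization of sampling without replacement from a finite universe. *JASA*, 47.

E. Nummelin. 1978. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43.

R. Pemantle. 2007. A survey of random processes with reinforcement. *Probability Surveys*, 4.

E. Price, K. Tian, Z. Xun, and Y. Zhu. 2026. Total variation distance estimation in autoregressive models. arXiv:2607.19510.

A.-S. Sznitman. 1991. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*.

A. Zandieh, I. Han, V. Mirrokni, and A. Karbasi. 2024. SubGen: Token generation in sublinear time and memory. arXiv:2402.06082.

## A Technical Results

We write $z_p=1/(1+p)$ for $p>-1$, so that $G(z_\kappa)=1$.

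### A.1 Proofs of Proposition 1 and of (3)

The embeddings are uniformly bounded. Suppose the inputs of a layer lie in a bounded set. Then, uniformly in the positions, each head has scores in an interval $[-R,R]$ that are $K_s$-Lipschitz in each hidden vector. Its values have norm at most $V$ and are $K_v$-Lipschitz. Rotations preserve such bounds.

For any cache, the output of a head is a convex combination of values. The outputs of the layer are therefore bounded too, and induction gives bounded sets $\mathcal H_\ell$.

The output of a head is $U/Z$, where $U=\int e^{\mathrm{score}}\,v\,d\nu$ and $Z=\int e^{\mathrm{score}}\,d\nu\ge e^{-R}$. We have
$$\|U/Z-U'/Z'\|\le e^R\big(\|U-U'\|+V|Z-Z'|\big).$$
So (2) holds with $g$ a constant multiple of the vector listing $(e^{\mathrm{score}}v,\ e^{\mathrm{score}})$ for all heads.

If the logits of a softmax distribution $p$ move in a direction $\Delta$, the derivative of $p$ has $\ell_1$ norm
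$$\sum_sp_s|\Delta_s-\mathbb E_p\Delta|.\tag{5}$$
This is at most $2\sum_sp_s|\Delta_s|$, and attention weights satisfy $p_s\le e^{2R}\omega_s$. Hence a block $\Psi(h+\text{head})$, with $\Psi$ being $K$-Lipschitz, satisfies (1) with
$$a=K(1+2VK_s),\qquad b=Ke^{2R}(K_v+2VK_s).$$
For several heads, their contributions add.

Finally, (5) is at most half the range of $\Delta$. For the output layer this range is at most $2\|W\|\|h-h'\|/T$, which gives the first inequality in (3). The second holds because all output logits have absolute value at most $B\|W\|/T$. □

### A.2 Proof of Lemma 1

We compare the run with a Markov chain whose caches are deterministic. The argument applies unchanged to the ordinary run, in which all weights equal $1$.

For the analysis, we define tokens and hidden vectors in discarded cycles by the same rule as in kept cycles. This does not affect the output. For $t>M$, put
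$$n_t=(t\rho_t)^{-1/2}=m^{-1/2}(t/m)^\theta,$$
so that $t^{-1/2}\le n_t\le\eta_t$.

**The comparison chain.** Let $\mu_1,\dots,\mu_M$ be the prescribed laws. Define recursively $\bar h_t^0(\sigma)=e_t(\sigma)$ and
$$\bar\nu_t^{\ell-1}=\frac1t\sum_{s\le t}\sum_\sigma\mu_s(\sigma)\,\delta_{(s,\bar h_s^{\ell-1}(\sigma))},\qquad \bar h_t^\ell(\sigma)=\Phi_t^\ell\big(\bar h_t^{\ell-1}(\sigma),\bar\nu_t^{\ell-1}\big),$$
$$\mu_{t+1}=\sum_\sigma\mu_t(\sigma)\,\pi_t(\bar h_t^D(\sigma))\qquad(t\ge M).$$
Let $\bar x_t=x_t$ for $t\le M$. Afterwards let $\bar x$ be the Markov chain with transitions $\pi_t(\bar h_t^D(\bar x_t))$, generated with the same restarts as the run. Then $\bar x_t$ has law $\mu_t$. We abbreviate $\bar h_t^\ell(\bar x_t)$ to $\bar h_t^\ell$.

Couple the run to $\bar x$ as follows. At a restart, set $x_{t+1}=\bar x_{t+1}$. Otherwise draw $x_{t+1}$ given $\bar x_{t+1}$ from a maximal coupling of the two residual laws, using a fresh random seed. Conditionally on the past up to position $t$, the run has the required transition law, and
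$$\Pr(x_{t+1}\ne\bar x_{t+1}\mid\text{past})=\mathrm{TV}\big(\pi_t(h_t^D),\pi_t(\bar h_t^D)\big).\tag{6}$$
The chain $\bar x$, the restarts and the seeds are independent of the coins that select cycles.

Call a sequence $Z_s$ of Euclidean random vectors *admissible* if it is uniformly bounded and each $Z_s$ is a function of $\bar x$, the restarts, the seeds, and the coins of cycles strictly before the cycle of $s$. Bounded functions of the token, caches and hidden vectors at position $s$ are admissible, because a cycle attends to itself with weight $1$.

**Lemma 2.** *Let $Z$ be admissible and $t>M$, and put $\omega_s=w_s^{(t)}/\sum_{u\le t}w_u^{(t)}$. Each of*
$$\frac1t\sum_{s\le t}w_sZ_s,\qquad\frac1t\sum_{s\le t}w_s^{(t)}Z_s,\qquad\sum_{s\le t}\omega_sZ_s$$
*is within $Cn_t$ of $\frac1t\sum_{s\le t}Z_s$ in $L^2$.*

*Proof.* Assume $\|Z_s\|\le1$, and condition on everything except the coins. The sums of $(w_s-1)Z_s$ over successive cycles, restricted to $[t]$, are martingale differences. A cycle of length $k$ that begins in $(M,t]$ contributes at most $k^2/\rho_t$ to the second moment, since $\rho$ is decreasing.

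Each position begins a cycle with probability $r$, and the length of that cycle has second moment at most $2/r^2$. The total second moment is thus at most $2t/(r\rho_t)$. This proves the first claim. The second follows in the same way, with the last cycle omitted.

The third sum differs from the second by at most $|t^{-1}\sum_sw_s^{(t)}-1|$. The second claim with $Z_s=1$ bounds this difference. □

**Lemma 3.** *Let $\zeta_s(\sigma',\sigma)$ be deterministic, uniformly bounded Euclidean vectors with $\sum_\sigma\mu_s(\sigma)\zeta_s(\sigma',\sigma)=0$ for all $\sigma'$. Then*
$$\Big\|\frac1t\sum_{s\le t}\zeta_s(\bar x_t,\bar x_s)\Big\|_{L^2}\le Ct^{-1/2}.$$

*Proof.* Every transition of $\bar x$ contracts total variation by a factor of at most $1-r$. So for $s<s'\le t$, the joint law of $\bar x_s$ and $(\bar x_{s'},\bar x_t)$ is within $(1-r)^{s'-s}$ of the product of their laws. Under the product law, the inner product of terms $s$ and $s'$ has mean zero. Summing over $s,s'$ bounds the second moment of the sum by $Ct/r$. □

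**Errors in the layers.** Let $\nu_t$ denote the caches of the run at position $t$. Define
$$J_t=\mathbf 1[x_t\ne\bar x_t],\qquad u_t^\ell=\|H_t^\ell(\bar x_t;\nu_t)-\bar h_t^\ell\|,\qquad c_\ell=c\,a_1\cdots a_\ell.$$
Then $u_t^0=0$. Since $h_t^\ell=H_t^\ell(x_t;\nu_t)$, inequality (1) gives
$$\|h_t^\ell-\bar h_t^\ell\|\le u_t^\ell+c_\ell J_t.\tag{7}$$
Compare the cache of the run with $\sum_s\omega_s\delta_{(s,\bar h_s^{\ell-1})}$ using (1), and compare the latter with $\bar\nu_t^{\ell-1}$ using (2). This gives
$$u_t^\ell\le a_\ell u_t^{\ell-1}+b_\ell\sum_s\omega_s\big(u_s^{\ell-1}+c_{\ell-1}J_s\big)+\Big\|\sum_s\omega_s\,g_t^\ell(\bar h_t^{\ell-1},s,\bar h_s^{\ell-1})-\int g_t^\ell(\bar h_t^{\ell-1},\cdot)\,d\bar\nu_t^{\ell-1}\Big\|_2.$$
For $t>M$, Lemma 2 replaces $\omega_s$ by $1/t$ in both sums, at cost $Cn_t$ in $L^2$. Lemma 3 then bounds the last term by $Ct^{-1/2}$ in $L^2$.

Set
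$$U_t^\ell=\|u_t^\ell\|_{L^2},\qquad j_t=\Big\|\frac1t\sum_{s\le t}J_s\Big\|_{L^2},\qquad(\mathcal Av)_t=\frac1t\sum_{M<s<t}v_s.$$
For $t\le M$ the weights are already uniform and $J_t=0$, so induction on $\ell$ gives $U_t^\ell\le Ct^{-1/2}$. For $t>M$, the terms $s\le M$ and $s=t$ therefore contribute at most $C\sqrt M/t+C/t\le Cn_t$ to the average of $U_s^{\ell-1}$. As sequences indexed by $t>M$,
$$U^\ell\le a_\ell U^{\ell-1}+b_\ell\big(\mathcal AU^{\ell-1}+c_{\ell-1}j\big)+Cn.\tag{8}$$

**Errors in the tokens.** By (3), (6) and the definition of $\lambda$,
$$\mathbb E[J_{t+1}\mid\text{past}]\le\lambda J_t+\beta u_t^D\qquad(t\ge M).$$
Sum over positions up to $t$. The differences between the $J_s$ and their conditional means add up to a martingale of $L^2$ norm at most $\sqrt t$. Hence
$$(1-\lambda)\,j\le\beta\,\mathcal AU^D+Cn.\tag{9}$$

**Closing the loop.** Comparison with an integral gives $\mathcal A(t^p)\le z_pt^p$ for every $p>-1$. In particular, $\mathcal An\le z_\theta n$ and $\mathcal A\eta\le C\eta$.

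Put $V^\ell=\mathcal AU^\ell+c_\ell j$, so that $V^0=cj$. Applying $\mathcal A$ to (8) gives
$$V^\ell\le(a_\ell+b_\ell\mathcal A)V^{\ell-1}+Cn.$$
Iterate this inequality, subtract $c_Dj$, and use (9). The result is
$$j\le G(\mathcal A)\,j+Cn.\tag{10}$$
The polynomial $G$ has nonnegative coefficients and no constant term, and $\mathcal A$ uses only earlier positions. By induction on $t$, the sequence $j$ is bounded by any sequence that satisfies the reverse of (10).

*Case $\kappa<0$.* Here $\theta>\kappa$, so $G(z_\theta)<1$. A large multiple of $n=\eta$ satisfies the reverse inequality.

*Case $\kappa>0$.* Here $0<\theta<\kappa$, so $G(z_\theta)>1$. Put $y=t/m$ and $K=(z_\theta/z_\kappa)^D$, and define
$$R_i(y)=Kz_\kappa^i\,y^\kappa-z_\theta^i\,y^\theta\qquad(0\le i\le D).$$
These functions are nonnegative and increasing on $y\ge1$. For $i<D$,
$$\mathcal AR_i\le\frac1y\int_1^yR_i=R_{i+1}(y)-\frac{R_{i+1}(1)}y\le R_{i+1}(y).$$
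It follows that
$$G(\mathcal A)R_0\le KG(z_\kappa)y^\kappa-G(z_\theta)y^\theta=R_0-(G(z_\theta)-1)\,y^\theta.$$
So a large multiple of $m^{-1/2}R_0$ satisfies the reverse inequality.

In both cases $j\le C\eta$, and then (8) gives $U^\ell\le C\eta$ for every $\ell$.

**Observables.** Define comparison vectors for $Q$ from the same laws $\mu_t$. Inequalities (7) and (8) hold for $Q$ with its own constants and the same $j$. Its errors are therefore also at most $C\eta$.

Let $F_s'$ be the observable evaluated on the comparison vectors, and set $\bar F_s=\mathbb EF_s'$. Lemma 2 removes the weights from the average of $F_s$ at cost $Cn_t$. The Lipschitz property and (7) replace $F_s$ by $F_s'$ at cost $C\eta_t$. Lemma 3 replaces $F_s'$ by $\bar F_s$ at cost $Ct^{-1/2}$. □

### A.3 Proof of Theorem 1

**Simulation.** Given $\eta\in(0,1]$, choose $m$ so that $\eta_L=\eta$. Let the thinned and ordinary runs share their first $M$ tokens. If $M\ge L$, they have the same output. Otherwise, condition on these tokens and apply Lemma 1 to both runs. This gives
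$$\|\widehat Y-Y\|_{L^2}\le C\eta.\tag{11}$$

If $\kappa>0$, then $m=(L^\kappa/\eta)^{2/(2\kappa+1)}=L^\alpha\eta^{-2+2\alpha}\ge1$. Since $\theta>0$, the cost (4) is $O(m)$. It is also at most $L$.

If $\kappa<0$, then $\eta^{-2}=m(L/m)^{-2\theta}$. For $m<L$, the cost (4) is $O(\eta^{-2})$. For $m\ge L$, the cost is $L\le\eta^{-2}$.

Taking $\eta=\epsilon/C$ proves both simulation bounds.

**Estimation.** Let $\widehat Y_i$ be the output for $\eta=2^{-i}$, where $0\le i\le I$, and set $\widehat Y_{-1}=0$. Choose $I=\log_2(1/\epsilon)+O(1)$ so that $|\mathbb E\widehat Y_I-\mathbb EY|\le\epsilon/2$.

To sample $\widehat Y_i-\widehat Y_{i-1}$, generate the longer of the two ordinary prefixes and start each thinned run from its own part of it. Both outputs satisfy (11) with the same $Y$, which need not be generated. The difference thus has variance $O(4^{-i})$. For $i=0$ this holds because $Y$ is bounded.

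Average $N_i$ independent copies of the $i$-th difference, and sum over $i$. The result has mean $\mathbb E\widehat Y_I$.

If $\kappa>0$, take $N_i=\lceil K\epsilon^{-2}2^{-(2-\alpha)i}\rceil$. For a large constant $K$, the variance is at most $\epsilon^2/16$. The expected cost is at most
$$C\sum_{i\le I}N_iL^\alpha2^{(2-2\alpha)i}\le CL^\alpha\sum_{i\le I}\big(K\epsilon^{-2}2^{-\alpha i}+2^{(2-2\alpha)i}\big)=O(L^\alpha/\epsilon^2).$$

If $\kappa<0$, take $N_i=\lceil K(I+1)\epsilon^{-2}4^{-i}\rceil$. The variance has the same bound, and the cost is $O((I+1)^2/\epsilon^2)$.

By Chebyshev's inequality, the error is at most $\epsilon$ with probability at least $3/4$. The median of $O(\log\frac1\delta)$ repetitions has the required confidence. □

### A.4 Proof of Theorem 2

The termination probability of $P$ at position $t$ is $\varphi_t/(N+\varphi_t)$, where
$$\varphi_t=\frac{\exp(\langle W_{\mathrm{eos}},h_t^D\rangle/T)}{\sum_{\sigma\in\Sigma}\exp(\langle W_\sigma,h_t^D\rangle/T)}.$$
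Put $\psi_t=N\log(1+\varphi_t/N)$. This is an observable with values in $[1/C,C]$, uniformly in $N$. Let $f_t$ now be the next-token CE over the enlarged alphabet. It is also an observable uniformly in $N$, because $(\log N)/N$ is bounded.

Given that it does not terminate at a position, $P$ draws its next token from the original softmax on $\Sigma$. Taking expectations under that non-terminating model,
$$CE(P,Q)=\sum_{t\ge1}\mathbb E[S_tf_t],\qquad S_t=\exp\Big(-\frac1N\sum_{s<t}\psi_s\Big).$$
Truncating at $L=\lceil CN\log\frac1\epsilon\rceil$ changes the sum by at most $\epsilon N/2$. Put $\Lambda=L/N\ge1$.

In the thinned run, compute
$$\widehat S_t=\exp\Big(-\frac1N\sum_{s<t}w_s^{(t)}\psi_s\Big),\qquad\widehat Y=\frac1L\sum_{t\le L}w_t\widehat S_tf_t.$$
Condition on the first $M$ tokens. Define deterministic numbers by $\bar S_t=S_t$ for $t\le M$, and $\bar S_t=\exp(-N^{-1}\sum_{s<t}\bar\psi_s)$ for $t>M$. Lemma 1 gives $\|\widehat S_t-\bar S_t\|_{L^2}\le C\Lambda\eta_L$ for all $t\le L$.

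The sequence $(\widehat S_t-\bar S_t)f_t$ is admissible. By Lemma 2, replacing $\widehat S_t$ by $\bar S_t$ changes $\widehat Y$ by at most $C\Lambda\eta_L$ in $L^2$. Lemma 1 then applies to the observable $\bar S_tf_t$. The same reasoning applies to the ordinary run, so
$$\Big\|\widehat Y-\frac1L\sum_{t\le L}S_tf_t\Big\|_{L^2}\le C\Lambda\eta_L.$$

This is (11) with an extra factor $\Lambda$, which multiplies the cost of each level in Appendix A.3 by at most $\Lambda^{2-2\alpha}$. Run that estimator at accuracy $\epsilon/(2\Lambda)$. Its cost is
$$O\big(L^\alpha\Lambda^{4-2\alpha}\epsilon^{-2}\log\tfrac1\delta\big)=O\big(N^\alpha\Lambda^{4}\epsilon^{-2}\log\tfrac1\delta\big).\qquad\square$$

### A.5 Proof of Theorem 3

**The models.** Take $\Sigma=\{-1,1\}$, and hidden vectors in $\mathbb R^2$ with the $\ell_1$ norm. Define
$$e(\sigma)=(c\sigma/2,\,0),\qquad\Phi^\ell(h,\nu)=a_\ell h+b_\ell\Big(0,\int(z^{(1)}+z^{(2)})\,d\nu\Big).$$
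Each layer is uniform attention followed by a linear map. Take $T=1$ and output rows $W_\sigma=(0,2\beta\sigma)$.

The model has the prescribed constants, for a suitable $B$. With the caches fixed, the second coordinate does not depend on the current token, so $\lambda=0$.

Let $(\mathcal Bv)_t=\frac1t\sum_{s\le t}v_s$. Layer $\ell$ multiplies the first coordinate by $a_\ell$, and applies $a_\ell+b_\ell\mathcal B$ to the sum of the coordinates. Therefore
$$\mathbb E[x_{t+1}\mid x_{1:t}]=\tanh\big((G(\mathcal B)x)_t\big).$$
Let $Q$ be i.i.d. with $Q(1)=1/(1+e)$. Then $\log(1/Q(\sigma))$ equals $\sigma/2$ plus a constant.

**Two laws for the prompt.** First suppose $2^{\kappa+1/2}L^{-1/2}\le\epsilon\le\epsilon_0$. Set
$$M=m=\big\lfloor(L^\kappa/\epsilon)^{2/(2\kappa+1)}\big\rfloor\le L/2,\qquad\eta=M^{-1/2}(L/M)^\kappa.$$
Then $\epsilon\le\eta\le2^{\kappa+1/2}\epsilon$. Draw a prompt of $M$ independent signs with common mean $\mu$, where either $\mu=0$ or $\mu=K/\sqrt M$. We will choose $K$ large, and then $\epsilon_0$ small.

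By Lemma 1, $Y$ is within $C_1\eta$ in $L^2$ of a number $\bar Y(\mu)$, with $C_1$ independent of $K$. By Jensen's inequality, so is $CE_L(P,Q)=\mathbb E[Y\mid\text{prompt}]$.

The means $y_t=\mathbb E\bar x_t$ of the comparison chain satisfy
$$y_t=\mu\quad(t\le M),\qquad y_{t+1}=\tanh\big((G(\mathcal B)y)_t\big)\quad(t\ge M).$$
They vanish when $\mu=0$, and
$$\bar Y(\mu)-\bar Y(0)=\frac1{2L}\sum_{t=M}^Ly_{t+1}.$$

**The bias is amplified.** Let $\mu=K/\sqrt M$. Put $d_t=\mu(t/M)^\kappa$ and $v_t=d_t-d_t^2$. For $t\le L+1$ we have $d_t\le2^\kappa K\eta$, which is as small as we wish once $\epsilon_0$ is small. In particular, $\mu\le\frac12$. We claim that $y_t\ge v_t$ for all $t\le L+1$. This is clear for $t\le M$.

For $p>0$, comparison with an integral gives $\mathcal B^i(t^p)=z_p^it^p+O(t^{p-1})$ for $i\le D$. Hence
$$(G(\mathcal B)v)_t=d_t-G(z_{2\kappa})\,d_t^2+O(d_t/t).$$
Also $v_{t+1}=d_t-d_t^2+O(d_t/t)$. Using $\tanh u\ge u-|u|^3/3$, we obtain
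$$\tanh\big((G(\mathcal B)v)_t\big)-v_{t+1}\ge d_t^2\Big(1-G(z_{2\kappa})-Cd_t-\frac C{t\,d_t}\Big).$$
Here $G(z_{2\kappa})<1$, and $t\,d_t\ge K$ for $t\ge M$. So the right side is nonnegative when $K$ is large and $\epsilon_0$ is small. The recursion for $y$ is monotone, and the claim follows by induction.

Summing over $t\ge L/2$ gives $\bar Y(\mu)-\bar Y(0)\ge c_1K\eta$, with $c_1>0$ depending only on $\kappa$. We require also that $c_1K\ge20C_1+30$.

**Reduction to testing.** Under either law, the CE is within $10C_1\eta$ of $\bar Y(\mu)$ with probability at least $0.99$. An estimator of the CE therefore identifies $\mu$ with probability at least $0.65$, by comparing its output with the midpoint of the two values of $\bar Y$. A simulator does so too, since its output is within $10C_1\eta+10\epsilon$ of $\bar Y(\mu)$ with probability at least $0.98$.

Suppose the algorithm makes at most $q$ reads in expectation on every prompt. Stopping it after $100q$ reads loses at most $0.01$ in success probability. Each new read is an independent sign, and the KL divergence of a sign with mean $\mu$ from a fair sign is at most $\mu^2$. By the chain rule and Pinsker's inequality, $qK^2/M=\Omega(1)$. Thus $q=\Omega(M)$.

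For smaller $\epsilon$, apply this result at accuracy $2^{\kappa+1/2}L^{-1/2}$, which is at most $\epsilon_0$ for $L\ge L_0$. It gives $q=\Omega(L)$.

**Positional encodings.** Given signs $s_1,\dots,s_M$, use no prompt and set $e_t(\sigma)=(cs_t/2,0)$ for $t\le M$. The hidden vectors are exactly those produced by the prompt $s$, and the constants of Definition 1 still apply. Let $Q$ predict uniformly at positions $t<M$. Then $Y$ differs from its prompted value by the known constant $(M-1)\log 2/L$, so the same lower bounds hold. □

### A.6 Proof of Proposition 2

Both constructions use prompts of length $\lfloor L/2\rfloor$.

**1. GRU.** Let $\Sigma=\{0,1,-1\}$, and let $P$ be i.i.d. with probabilities $(\frac23,\frac16,\frac16)$. A GRU whose gates are constantly $\frac12$ can implement
$$h\leftarrow\tfrac12\big(h+\tanh(8h+\sigma)\big),$$
starting from $h=0$. Give it output logits $(h,0,0)$.

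The state stays at $0$ until the first nonzero token. From then on it has the sign of that token, and absolute value in $[\frac13,1]$. The expected loss at state $h$ is $\log(e^h+2)-2h/3$, whose derivative is below $-0.09$ on $[-1,1]$.

Take a prompt of zeros with one random sign at a uniformly random position. The two signs give CE values separated by a constant. Finding the sign takes $\Omega(L)$ reads.

**2. Nucleus sampling.** Let $\Sigma=\{-1,1\}$, and let $Q$ be as in Appendix A.5. Put $S_t=\sum_{s\le t}(x_s-\tau)$. Before truncation, let the log-odds of the token $1$ be
$$\log\frac\tau{1-\tau}+\frac{S_t}t,$$
which one layer of uniform attention computes.

If $S_t\ge0$, the nucleus is $\{1\}$ and the model emits $1$ forever. If $S_t<0$, the next token has mean at most $2\tau-1$, so $S_t$ has drift at most $-(1-\tau)$. By Azuma's inequality and a union bound over times, there is an integer $K=K(\tau)$ such that, from a value below $2-2K$, the process $S_t$ stays negative forever with probability at least $\frac12$. From such a start, every generated token has mean at most $\tau$.

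Fix a prompt that ends with $S_t\in[0,2)$, and compare it with the prompt obtained by flipping $K$ of its ones, chosen at random. Their CE values differ by at least $(1-\tau)/4$. Finding a flipped position with constant probability takes $\Omega(L/K)$ reads. □
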